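# A short proof of second-order necessary conditions for strict local Pareto minima of order two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luu and Tung proved a primal second-order necessary condition for strict local Pareto minima of order two in Banach spaces. It assumes locally Lipschitz objectives and active constraints and continuous inactive constraints, and it allows an arbitrary set constraint. We give a short direct proof from the definitions, which also yields a sharp lower bound. When there is no set constraint and the relevant Páles–Zeidan derivatives are finite, a dual condition in terms of Clarke derivatives follows by separation. An example shows that Gâteaux derivatives cannot replace the Clarke derivatives without a further hypothesis such as regularity.

*Key words and phrases:* strict local Pareto minimum of order two; Páles–Zeidan derivative; second-order tangent vector; Fritz John conditions

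*2020 Mathematics Subject Classification:* 90C46; 90C29

## 1. Introduction

Second-order necessary conditions for constrained problems are commonly obtained by testing optimality along parabolic arcs. Ben-Tal [1] treated twice differentiable data, and Ginchev and Ivanov [8] and Ivanov [9] treated continuously differentiable data. For locally Lipschitz data, the derivative of Páles and Zeidan [12] was used by Constantin [3] in scalar problems and by Xiao, Tuyen, Yao and Wen [13] for weak and proper efficiency. Strict local Pareto minima of order two, in the sense of Jiménez [10], were studied by Constantin [4, 5]. Luu and Tung [11, Theorem 3.2] established a primal condition for such minima with an arbitrary set constraint and no constraint qualification.

Our aim is a simpler proof of that theorem, which is the main result of [11], under the same hypotheses. The original proof treats three classes of constraints separately. It then selects an objective by means of a covering theorem from [10] and a subsequence, and estimates this objective at first and at second order. We use one estimate, valid for all objectives and active constraints alike, and apply the definition of a strict minimum to one explicit vector.

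Section 2 fixes the notation. Section 3 contains the proof and compares it with earlier arguments. Section 4 derives the dual condition for problems without a set constraint and with finite second-order derivatives, and shows that [11, Theorem 4.1] needs an additional hypothesis. The sufficient conditions of [11] are not considered here.

## 2. Preliminaries

Throughout, $X$ is a real Banach space. For a real function $h$ that is Lipschitz near $\bar x\in X$, the Clarke derivative [2] and the Páles–Zeidan upper second-order derivative [12] are

$$h^0(\bar x;v):=\limsup_{x\to\bar x,\ \tau\downarrow0}\frac{h(x+\tau v)-h(x)}{\tau},\tag{2.1}$$

$$h^{00}_+(\bar x;u):=\limsup_{t\downarrow0}\frac{h(\bar x+tu)-h(\bar x)-t\,h^0(\bar x;u)}{t^2/2}.\tag{2.2}$$

The function $h^0(\bar x;\cdot)$ is finite, positively homogeneous and subadditive [2, Proposition 2.1.1]. The value (2.2) may be $\pm\infty$.

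Let $\bar x\in C\subset X$, and let $d(\cdot\,;C)$ be the distance to $C$. The tangent cone $T_{\bar x}(C)$ consists of the vectors $u$ with $d(\bar x+tu;C)=o(t)$ as $t\downarrow0$. We say that $v\in T^2_{\bar x}(C)$ *with associated vector* $u$ if $d(\bar x+tu+\frac12t^2v;C)=o(t^2)$. Equivalently, there are points

$$x_t=\bar x+tu+\tfrac12t^2v+o(t^2),\qquad x_t\in C\quad(t>0).\tag{2.3}$$

## 3. Primal second-order necessary conditions

Put $J:=\{1,\dots,m\}$ and $I:=\{1,\dots,n\}$. Given $f=(f_1,\dots,f_m):X\to\mathbb R^m$, extended-real-valued functions $g_i$ $(i\in I)$ on $X$, and a set $C\subset X$, consider

$$\text{(MP)}\qquad \min f(x)\quad\text{subject to}\quad x\in M:=\{x\in C: g_i(x)\le0\ (i\in I)\}.$$

A point $\bar x\in M$ is a *strict local Pareto minimum of order two* [10] if, for some $\alpha>0$ and some neighborhood $V$ of $\bar x$,

$$\|y-f(\bar x)\|\ge\alpha\|x-\bar x\|^2\quad\text{whenever } x\in M\cap V,\ x\ne\bar x,\ y\in f(x)+\mathbb R^m_+.\tag{3.1}$$

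The choice of norm on $\mathbb R^m$ affects only $\alpha$. We take the Euclidean norm and put $\gamma:=2\alpha/\sqrt m$.

Let $I(\bar x):=\{i\in I:g_i(\bar x)=0\}$. A direction $u\in T_{\bar x}(C)$ is *critical* if $f_k^0(\bar x;u)\le0$ for all $k\in J$ and $g_i^0(\bar x;u)\le0$ for all $i\in I(\bar x)$. We write

$$J(\bar x,u):=\{k\in J:f_k^0(\bar x;u)=0\},\qquad I(\bar x,u):=\{i\in I(\bar x):g_i^0(\bar x;u)=0\}.$$

The first assertion below is [11, Theorem 3.2]. The second implies it, and is the one we prove.

**Theorem 3.1.** *Let $\bar x$ be a strict local Pareto minimum of order two for (MP). Suppose that $f_k$ $(k\in J)$ and $g_i$ $(i\in I(\bar x))$ are Lipschitz near $\bar x$, and that the other $g_i$ are continuous at $\bar x$. Let $u\ne0$ be a critical direction. Then no $v\in T^2_{\bar x}(C)$ with associated vector $u$ solves the system*

$$f_k^0(\bar x;v)+f^{00}_{k,+}(\bar x;u)\le0\qquad(k\in J(\bar x,u)),\tag{3.2}$$

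$$g_i^0(\bar x;v)+g^{00}_{i,+}(\bar x;u)<0\qquad(i\in I(\bar x,u)).\tag{3.3}$$

*More precisely, if such a $v$ satisfies (3.3), then*

$$f_k^0(\bar x;v)+f^{00}_{k,+}(\bar x;u)\ge\gamma\|u\|^2\quad\text{for some }k\in J(\bar x,u).\tag{3.4}$$

**Remark 3.1.** The theorem itself is due to Luu and Tung, and the ingredients of the proof have precedents. Splitting an increment at the point $\bar x+tu$ is the device used in [9, Theorem 1], [13, Lemma 2.2] and [11]. Describing strict minima by the growth of a scalarized increment is also a known idea; see Ginchev, Guerraggio and Rocca [7].

The shortest earlier treatment of Lipschitz data that we know is [13], which concerns weak and proper efficiency with $C=X$. It proves a first-order lemma and a second-order lemma. It then handles the constraints and the objectives in separate case analyses, using subsequences and contradiction [13, Proposition 3.1, Theorem 4.2].

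Here the linear term is left inside the second-order quotient, and the quotient is allowed to tend to $-\infty$. One estimate then covers all these cases, and neither a covering theorem nor a subsequence is needed. Our comparison is with the proofs in [9, 11, 13]; the full texts of [3, 4, 5] were not available to us.

**Proof of Theorem 3.1.** Let $v$ satisfy (3.3), and take $x_t\in C$ as in (2.3). Let $h$ be any objective or active constraint, and let $Q(h)$ be the upper limit, as $t\downarrow0$, of the left side of

$$\frac{h(x_t)-h(\bar x)}{t^2/2}=\frac{h(\bar x+tu+\frac12t^2v)-h(\bar x+tu)}{t^2/2}+\frac{h(\bar x+tu)-h(\bar x)}{t^2/2}+o(1).$$

This identity holds because $h$ is Lipschitz near $\bar x$. The first quotient on the right is bounded, and its upper limit is at most $h^0(\bar x;v)$, by (2.1) with $x=\bar x+tu$ and $\tau=t^2/2$. The second has upper limit $h^{00}_+(\bar x;u)$ if $h^0(\bar x;u)=0$. It tends to $-\infty$ if $h^0(\bar x;u)<0$, since its numerator is then at most $\frac12t\,h^0(\bar x;u)$ for small $t$. As $u$ is critical, we obtain

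$$Q(h)\le\begin{cases}h^0(\bar x;v)+h^{00}_+(\bar x;u)&\text{if }h^0(\bar x;u)=0,\\ -\infty&\text{otherwise.}\end{cases}\tag{3.5}$$

By (3.3) and (3.5), $Q(g_i)<0$ for every active constraint. The inactive constraints remain negative by continuity. Hence $x_t\in M\cap V$ for small $t$, and $x_t\neq\bar x$ because $\|x_t-\bar x\|/t\to\|u\|>0$.

Put $s_t:=\max_{k\in J}\big(f_k(x_t)-f_k(\bar x)\big)$ and $s_t^+:=\max\{s_t,0\}$. The vector $y:=f(\bar x)+s_t^+(1,\dots,1)$ lies in $f(x_t)+\mathbb R^m_+$, so (3.1) gives

$$\sqrt m\,s_t^+\ge\alpha\|x_t-\bar x\|^2>0.$$

In particular $s_t^+=s_t$. Dividing by $\sqrt m\,t^2/2$ and taking upper limits, we get $\max_{k\in J}Q(f_k)\ge\gamma\|u\|^2$. By (3.5), an index attaining this maximum belongs to $J(\bar x,u)$ and satisfies (3.4). ∎

**Example 3.2.** Let $X=C=\mathbb R$, $g_1\equiv-1$ and $\bar x=0$.

(a) If $f_1(x)=\dots=f_m(x)=x^2$, then (3.1) holds with $\alpha=\sqrt m$, and both sides of (3.4) equal $2u^2$. So the constant $\gamma$ cannot be increased.

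(b) If $m=1$ and $f_1(x)=x^4$, then $0$ is a strict minimum, but every $v$ solves (3.2)–(3.3). So the words "of order two" are necessary. They are omitted from the statement of [11, Theorem 3.2], but are used in its proof.

When $C=X$, every $v$ is a second-order tangent vector with associated vector $u$. This gives the following form of [11, Corollary 3.1].

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1 with $C=X$, every $v\in X$ that satisfies (3.3) also satisfies (3.4). In particular, the system (3.2)–(3.3) has no solution in $X$.*

## 4. Dual second-order necessary conditions

The dual condition follows from Corollary 3.3 by the separation argument of Fan, Glicksberg and Hoffman [6]. In this section $k$ runs over $J(\bar x,u)$ and $i$ over $I(\bar x,u)$.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.1. Suppose also that $C=X$ and that the values $f^{00}_{k,+}(\bar x;u)$ and $g^{00}_{i,+}(\bar x;u)$ are finite. Then there are $\lambda_k\ge0$ and $\mu_i\ge0$, not all zero, such that*

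$$\sum_k\lambda_kf_k^0(\bar x;v)+\sum_i\mu_ig_i^0(\bar x;v)\ge0\qquad(v\in X),\tag{4.1}$$

$$\sum_k\lambda_kf^{00}_{k,+}(\bar x;u)+\sum_i\mu_ig^{00}_{i,+}(\bar x;u)\ge\gamma\|u\|^2\sum_k\lambda_k.\tag{4.2}$$

*Moreover:*

(i) *If some $v_*\in X$ satisfies (3.3), the multipliers can be taken with $\lambda\ne0$, and the left side of (4.2) is then positive.*

(ii) *If these $f_k$ and $g_i$ are Gâteaux differentiable and regular at $\bar x$, that is, $h^0(\bar x;\cdot)=h'(\bar x)$ for each such function $h$, then (4.1) becomes*

$$\sum_k\lambda_kf_k'(\bar x)+\sum_i\mu_ig_i'(\bar x)=0.\tag{4.3}$$

**Proof.** Let $\Phi(v)\in\mathbb R^p$ be the vector with components

$$f_k^0(\bar x;v)+f^{00}_{k,+}(\bar x;u)-\gamma\|u\|^2\qquad\text{and}\qquad g_i^0(\bar x;v)+g^{00}_{i,+}(\bar x;u).$$

By Corollary 3.3, $\Phi(v)$ has a nonnegative component for every $v\in X$; in particular $p\ge1$. The components are convex in $v$, so the set $\Phi(X)+\mathbb R^p_+$ is convex, and it does not meet the open negative orthant. Separating these two sets gives a nonzero $\delta=(\lambda,\mu)\in\mathbb R^p_+$ with

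$$\langle\delta,\Phi(v)\rangle\ge0\qquad(v\in X).$$

Taking $v=0$ gives (4.2). Replacing $v$ by $rv$, dividing by $r$ and letting $r\to+\infty$ gives (4.1). In case (i), $\lambda=0$ would imply $\langle\delta,\Phi(v_*)\rangle<0$, which is impossible. In case (ii), the left side of (4.1) is linear in $v$ and nonnegative, so it vanishes. ∎

In [11, Theorem 4.1], where $X$ is finite-dimensional, (4.3) and the nonnegativity of the left side of (4.2) are asserted for Gâteaux differentiable functions. Regularity, which Constantin [3] assumes in the scalar case, is not stated there, although the proof identifies $h^0(\bar x;\cdot)$ with $h'(\bar x)$. With regularity, the assertion is contained in Theorem 4.1. Without it, the assertion can fail.

**Example 4.2.** Let $X=C=\mathbb R^2$, $m=n=1$ and $\bar x=0$. Define

$$g(x)=x_1^2-x_2,\qquad f(x)=x_2-\frac{3x_1^6}{2(x_1^4+x_2^2)}\quad(x\neq0),\qquad f(0)=0.$$

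If $x_1^2\le x_2\le1$, then $f(x)\ge x_2-\frac34x_1^2\ge\frac14x_2\ge\frac18\|x\|^2$. Thus $0$ is a strict local minimum of order two.

The function $f$ is smooth away from $0$. Since $|f(x)-x_2|\le\frac32x_1^2$, it is also differentiable at $0$, with $f'(0)=(0,1)$. For $x_1\ne0$ we have

$$|\partial_1f(x)|\le9|x_1|,\qquad\partial_2f(x)=1+\frac{3s}{(1+s^2)^2},\quad s:=\frac{x_2}{x_1^2},$$

and $f'(x)=(0,1)$ when $x_1=0$. The values of $\partial_2f$ in any neighborhood of $0$ fill the interval $[1-\kappa,1+\kappa]$, where $\kappa:=9\sqrt3/16<1$. Therefore $f$ is Lipschitz near $0$, and

$$f^0(0;v)=v_2+\kappa|v_2|,\qquad g^0(0;v)=-v_2.$$

Each of these vanishes exactly when $v_2=0$. In that case $f^{00}_+(0;v)=-3v_1^2$ and $g^{00}_+(0;v)=2v_1^2$ are finite. So all the stated hypotheses of [11, Theorem 4.1] hold.

For the critical direction $u=(1,0)$, equation (4.3) with nontrivial multipliers forces $\lambda=\mu>0$. But then

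$$\lambda f^{00}_+(0;u)+\mu g^{00}_+(0;u)=-\lambda<0.$$

On the other hand, (4.1) and (4.2) hold with $\lambda=1$, $\mu=1+\kappa$ and $\gamma=\frac14$.

## 5. Conclusions

The primal theorem of Luu and Tung follows, under its original hypotheses, from the estimate (3.5) and one application of the definition (3.1). The same proof gives the sharp bound (3.4). When $C=X$ and the relevant second-order derivatives are finite, separation gives a dual condition with Clarke derivatives in any Banach space. It takes the usual Fritz John form for regular, Gâteaux differentiable data, and Example 4.2 shows that regularity cannot simply be dropped.
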